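\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\AMI}{AMI}
\DeclareMathOperator{\NMI}{NMI}
\DeclareMathOperator{\EMI}{EMI}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Reading Labels --- Limits to Monte Carlo Estimation\\ of the Adjusted Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FastAMI approximates the chance term of the Adjusted Mutual Information (AMI) by sampling, but it still reads the labels of all $N$ data points. We determine how much of this pass can be saved. Suppose that the cluster sizes are given, that labels are read one data point at a time, and that the denominator of the AMI is at least $N^{-1/4}$. For every fixed absolute precision $0<p<1/2$, the number of points that a randomized algorithm must read in the worst case is
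\[
N\big/(\log N)^{(1+2p)/(1-2p)},
\]
up to powers of $\log\log N$. The lower bound is unconditional and allows adaptive algorithms. In the same model, the unadjusted Normalized Mutual Information (NMI) requires only $N^{1-p+o(1)}$ points. The adjustment for chance thus rules out a polynomial saving even when the chance term itself is free.
\end{abstract}

\section{Introduction}

Mutual information is a standard way to score a clustering against a reference. Its raw and normalized forms favor fine partitions, and the \textit{Adjusted Mutual Information} (AMI) corrects this by subtracting the value expected under random relabeling \citep{vinh2010}. The correction matters most when small clusters are present \citep{romano2016}.

Work on the cost of the AMI has concentrated on this \textit{expected mutual information} (EMI). For clusterings of $N$ points into $R$ and $C$ clusters, direct summation takes $\mathcal O(\max(R,C)N)$ time \citep{romano2014}. \citet{lazarenko2021} replace the expectation by an average over single swaps. With FastAMI, \citet{klede2023} keep the original definition and estimate the EMI by Monte Carlo sampling to a chosen precision $p$. The observed mutual information is still computed exactly, from all labels. Once an error is tolerated in one term, the natural next step is to sample the other term as well and obtain a runtime far below $N$.

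We show that this step can save only a power of $\log N$, and we identify the power. The algorithm is given all cluster sizes, which determine the EMI and the denominator of the AMI. It is charged only for the data points whose labels it reads. We assume that the denominator is at least $N^{-1/4}$, since otherwise a trivial example forces a linear cost. For a fixed absolute precision $0<p<1/2$, put
\[
\gamma=\frac{1+2p}{1-2p}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} place the optimal worst-case number of points between
\begin{equation}
\Omega\!\left(\frac{N}{(\log N)^{\gamma}(\log\log N)^{\gamma+1}}\right)
\quad\text{and}\quad
\mathcal O\!\left(\frac{N(\log\log N)^{\gamma}}{(\log N)^{\gamma}}\right).
\label{eq:main}
\end{equation}
For example, the exponent is $3/2$ at $p=0.1$ and $3$ at $p=0.25$. In particular, no method that works from two label arrays approximates the AMI in worst-case time $N^{1-\Omega(1)}$, even at $p=0.49$.

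The adjustment is responsible for this barrier. Theorem~\ref{thm:nmi} shows that the corresponding number for the unadjusted \textit{Normalized Mutual Information} (NMI) is $N^{1-p+o(1)}$. For small clusters of size $s$, the adjustment shrinks the denominator from about $\log N$ to about $\log s$. The AMI then depends on the sizes of overlaps that are too small to be visible in a sparse sample.

\section{Background and Related Work}

Consider clusterings $u,v$ of $\{1,\dots,N\}$ with lists of cluster sizes $A=(a_i)_{i\le R}$ and $B=(b_j)_{j\le C}$. The \textit{cell} $(i,j)$ consists of the $n_{ij}$ points $x$ with $u(x)=i$ and $v(x)=j$. Logarithms are natural, $0\log0=0$, $\log_+x=\max(0,\log x)$, and $L=\log N$. Let $\bar H$ be the arithmetic mean of the entropies of $u$ and $v$. The mutual information is
\begin{equation}
I=\frac FN+2\bar H-L,\qquad\text{where } F=\sum_{i,j}n_{ij}\log n_{ij}.
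\label{eq:mi}
\end{equation}
Let $\EMI$ and $F_0$ be the means of $I$ and $F$ when the labels of $v$ are permuted uniformly among the points, and put $D=\bar H-\EMI$. With the arithmetic normalization used by \citet{klede2023},
\begin{equation}
\NMI=\frac I{\bar H},\qquad
\AMI=\frac{F-F_0}{ND},\qquad
ND=\frac12\sum_i a_i\log a_i+\frac12\sum_j b_j\log b_j-F_0 .
\label{eq:ami}
\end{equation}
The numbers $\bar H$, $F_0$ and $D$ depend only on $A$ and $B$, and $D\le\bar H$.

The size-biasing identity behind FastAMI states that a cell with marginals $a,b$ contributes $\frac{ab}N\E\{\log(1+Z)\}$ to $F_0$. Here $Z$ is hypergeometric with parameters $a-1$, $b-1$ and $N-1$. Jensen's inequality gives
\begin{equation}
0\le F_0\le\sum_{i,j}\frac{a_ib_j}N\log\bar n(a_i,b_j),\qquad
\bar n(a,b)=1+\frac{(a-1)(b-1)}{N-1}\le\min\Bigl(a,b,1+\frac{ab}N\Bigr).
\label{eq:jensen}
\end{equation}

A \textit{query} names a point $x$ and returns $(u(x),v(x))$. An algorithm receives $A$ and $B$, may choose queries adaptively and at random, and may compute without limit. It is not given lists of cluster members. Let $Q_{\AMI}(N,p)$ be the least number of queries with which some algorithm returns the AMI to absolute error $p$, with probability at least $2/3$, on every pair with $D\ge N^{-1/4}$. Define $Q_{\NMI}(N,p)$ in the same way, on the same pairs. Throughout, $p\in(0,1/2)$ is fixed and $N$ is sufficiently large. Constants may depend on $p$ unless they are called absolute.

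The closest earlier results concern entropy estimation. For distributions with at most $N$ atoms, a constant additive error requires $\Theta(N/\log N)$ samples \citep{valiant2011,jiao2015,wu2016}. Applied to the joint distribution of the labels, this gives the AMI from $\mathcal O(N/\log N)$ queries when $D$ is bounded below by a constant. The corresponding lower bounds do not transfer, because they neither fix both marginals nor scale the tolerance with $D$. Indeed, $\gamma>1$, so the upper bound in Equation~\ref{eq:main} is $o(N/\log N)$. Polynomial savings are known for multiplicative approximations of the entropy \citep{batu2005,pvaliant2011}, and our result for the NMI is of that kind.

We use several tools from this literature. Polynomial bias correction and lower bounds by moment matching are developed by \citet{jiao2015} and \citet{wu2016}. \citet{raskhodnikova2009} match moments of integer frequencies to prove a nearly linear lower bound for counting distinct elements. Interpolation at the squares appears in the dual polynomial of \citet{spalek2008}, and \citet{bun2018} use the decay of such weights to control their total size. Our contributions are an embedding of matched moments into tables with exactly prescribed row and column sums, and an estimator whose error can be charged to the denominator of the AMI.

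\section{Method}

Given the cluster sizes, $F$ is the only unknown in Equation~\ref{eq:ami}. We must estimate it to within $pND$. Roughly, a point in small clusters of size $s$ adds $\log s$ to $ND$, so it may add $p\log s$ to the bias.

\subsection{Monte Carlo Estimate of the Mutual Information}

Algorithm~\ref{alg} samples points at rate $r$. Each sampled point is scored according to the number of other sampled points in its cell.

\begin{algorithm}[ht]
\caption{Estimate of $F$ from a subsample of the labels.}\label{alg}
\begin{algorithmic}
\REQUIRE Rate $r$, score functions $h_{ij}$ chosen from the cluster sizes
\STATE Select each point independently with probability $r$
\STATE Abort if more than $2rN$ points are selected
\STATE Query the selected points, and let $Y_{ij}$ be their number in cell $(i,j)$
\RETURN $\hat F=r^{-1}\sum_{Y_{ij}\ge1}Y_{ij}\,h_{ij}(Y_{ij}-1)$
\end{algorithmic}
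\end{algorithm}

We always have $rN\to\infty$. Aborting therefore has probability $o(1)$, and we analyze $\hat F$ without that step. The counts $Y_{ij}\sim\Bin(n_{ij},r)$ are independent. A cell of size $n\ge1$ with score $h$ adds $n\delta(n)$ to the bias $\E\{\hat F\}-F$, where
\[
\delta(n)=\E\{h(Y')\}-\log n,\qquad Y'\sim\Bin(n-1,r).
\]
Suppose that each function $y\mapsto y\,h_{ij}(y-1)/r$, taken to be $0$ at $y=0$, changes by at most $\Lambda$ between consecutive integers in $[0,n_{ij}]$. A variance is half the mean squared difference of two independent copies, so
\begin{equation}
\Var\{\hat F\}\le\Lambda^2\sum_{i,j}\Var\{Y_{ij}\}\le\Lambda^2rN.
\label{eq:var}
\end{equation}

Our scores have two components. The first is $\log(n_1+y/r)$ with $1\le n_1\le1/r$. If $n\le n_1$ or $n_1=1/r$, then
\begin{equation}
\log\max(n,n_1)\le\E\{\log(n_1+Y'/r)\}\le\log(n+n_1).
\label{eq:plugin}
\end{equation}
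The upper bound is Jensen's inequality, and the lower bound $\log n_1$ is immediate. For $n_1=1/r$, the lower bound $\log n$ follows from Jensen's inequality and $\E\{1/(1+Y')\}\le1/(rn)$. This component adds $\mathcal O(L/r)$ to $\Lambda$.

The second component is built from a polynomial $P$. With $\Delta$ the forward difference, Newton's formula $P(z)=\sum_y\binom zy\Delta^yP(0)$ shows that
\begin{equation}
\varphi(y)=\Bigl(\frac{1-r}r\Bigr)^y\Delta^yP(0)
\qquad\text{satisfies}\qquad
\E\{\varphi(Y')\}=(1-r)^{n-1}P(n-1).
\label{eq:newton}
\end{equation}
Moreover, $\varphi(y)=0$ for $y>\deg P$, and $|\varphi(y)|\le(2/r)^y\max_{z\in\{0,\dots,y\}}|P(z)|$.

For the rest of this section, let $k$ be the largest power of two not exceeding $L/(16\gamma\log L)$, and set
\[
S=c_1k^{\gamma+1},\qquad r=\frac{4k}S .
\]
The constant $c_1\in(0,1]$ is fixed in the next proof. For large $N$ we have $4\le k<S$, $r\le1/2$, $4/r\le L^\gamma$ and $(4/r)^k\le N^{1/16}$.

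\begin{lemma}\label{lem:score}
For each integer $1\le s\le N$ there is a score $h_s$ such that, for all $1\le n\le s$,
\[
|\delta(n)|\le(p-L^{-1/2})\log\min(s,S)
\qquad\text{and}\qquad
n|\delta(n)|=\mathcal O(L/r).
\]
On cells of size at most $s$, it admits $\Lambda=N^{1/8}$.
\end{lemma}

\begin{proof}
If $s\le k$, take the polynomial of degree below $s$ with $P(z)=(1-r)^{-z}\log(1+z)$ for $z=0,\dots,s-1$. The score from Equation~\ref{eq:newton} has $\delta(n)=0$ and is bounded by $(4/r)^k\log k$. This proves all the claims in this case.

Now let $s>k$, and put $\sigma=\min(s,S)>k$. For $1\le j\le k$, let $T_j$ be the Chebyshev polynomial and consider the Fej\'er polynomial of degree $j-1$,
\[
P_j(t)=\frac{1-T_j(1-2t)}{2j^2t},\qquad
P_j(\sin^2\theta)=\frac{\sin^2j\theta}{j^2\sin^2\theta}
=\frac1{j^2}\sum_{l,l'=1}^j\cos\bigl(2(l-l')\theta\bigr).
\]
For $0<t\le1$ these formulas and $|\sin l\theta|\le|l\sin\theta|$ give
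\[
0\le P_j(t)\le\min\bigl(1,1/(j^2t)\bigr),\qquad 1-P_j(t)\le(j^2-1)t/3\le j^2t.
\]
For $t\ge1$, the bound $|T_j(x)|\le(2|x|)^j$ for $|x|\ge1$ gives $|P_j(t)|\le(4t)^k/(j^2t)$.

Let $\varphi_j$ be the score from Equation~\ref{eq:newton} for $P(z)=P_j((z+1)/\sigma)$. It vanishes for $y\ge k$ and is bounded by $(2/r)^k$. Its mean is
\[
\Phi_j(n)=(1-r)^{n-1}P_j(n/\sigma).
\]
Put $\nu_j=\sigma/j^2$. For $1\le n\le s$ we have
\begin{equation}
|\Phi_j(n)|\le\min(1,\nu_j/n),
\qquad\text{and}\qquad
1-\Phi_j(n)\le2n/\nu_j\quad\text{if }n\le\nu_j\le1/r.
\label{eq:step}
\end{equation}
For $n\le\sigma$, both statements follow from the bounds on $P_j$ and $(1-r)^{n-1}\ge1-rn$. If $n>\sigma$, then $\sigma=S$, and with $t=n/S$ we have $(1-r)^{n-1}\le e^{-rn/2}=e^{-2kt}\le(4t)^{-k}$. This gives the first statement, and the second does not apply.

Set $n_0=\nu_k$ and $n_1=\min(s,1/r)$, so that $n_0\le n_1\le\nu_1$. Let $J$ consist of the powers of two $j\le k$ with $\nu_j\le n_1$. Define
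\[
h_s(y)=\log(n_1+y/r)-(\log4)\sum_{j\in J}\varphi_j(y)-\tfrac12(\log_+n_0)\,\varphi_k(y).
\]
The bounds on the components give $\Lambda\le N^{1/16+o(1)}\le N^{1/8}$. Equations~\ref{eq:plugin} and~\ref{eq:step} give
\[
n|\delta(n)|\le n_1+(\log4)\sum_{j\in J}\nu_j+\tfrac12n_0\log_+n_0=\mathcal O(L/r).
\]

It remains to prove the first bound. The numbers $\nu_j$ with $j\in J$ are $n_0,4n_0,\dots$, ending in $(n_1/4,n_1]$. By Equation~\ref{eq:step}, $\Phi_j(n)$ differs from the indicator of $n\le\nu_j$ by at most $2\min(n/\nu_j,\nu_j/n)$. These differences sum to less than $6$. Hence
\[
(\log4)\sum_{j\in J}\Phi_j(n)=\log\max(n,n_1)-\log\max(n,n_0)+\mathcal O(1),
\]
and Equation~\ref{eq:plugin} yields
\[
\delta(n)=\log_+(n_0/n)-\tfrac12(\log_+n_0)\,\Phi_k(n)+\mathcal O(1),
\]
with absolute constants. For $n\ge n_0$, the explicit part has modulus at most $\frac12\log_+n_0$. For $n<n_0$, it lies between $-\frac12\log n_0$ and
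\[
\tfrac12\log n_0+\bigl[(n/n_0)\log n_0-\log n\bigr].
\]
The bracket is convex in $n$ and at most $1$ at both ends of $[1,n_0]$. Thus, for an absolute constant $c_0>0$,
\[
|\delta(n)|\le\tfrac12\log_+(\sigma/k^2)+c_0 .
\]
Choose $c_1$ so that $(\frac12-p)\log c_1=-c_0-1$. If $\sigma>k^2$, then $(\frac12-p)(\gamma+1)=1$ gives
\[
|\delta(n)|-p\log\sigma\le(\tfrac12-p)\log S-\log k+c_0=-1.
\]
If $k<\sigma\le k^2$, then $|\delta(n)|\le c_0\le p\log\sigma-1$ as well. Since $\log\sigma=\mathcal O(\log L)$, the claim follows.
\end{proof}

\subsection{Upper Bound to the Number of Queries}

We next compare the total bias with $ND$. Call a cluster \textit{large} if it has more than $N^{3/4}$ points.

\begin{lemma}\label{lem:budget}
Let $\mathcal C$ be the set of cells whose two clusters are not both large. Then
\[
\sum_{(i,j)\in\mathcal C}n_{ij}\log\min(a_i,b_j,S)\le\frac{ND}{1-3/\sqrt N}.
\]
\end{lemma}

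\begin{proof}
Put $w(a)=\log\min(a,S)$ for $a\le N^{3/4}$, and $w(a)=0$ otherwise. Let $\chi(a,b)$ indicate that exactly one of $a,b$ exceeds $N^{3/4}$. On $\mathcal C$,
\[
2\log\min(a,b,S)\le w(a)+w(b)+2\chi(a,b)\log S,
\]
and the right side is nonnegative on all cells. We average it with the weights $n_{ij}/N$ and compare with the weights $a_ib_j/N^2$.

The average of $w(a)+w(b)$ is the same for both. Let $\alpha$ and $\beta$ be the fractions of points in large clusters of $u$ and of $v$, and put $x=\alpha+\beta$. The first average of $\chi$ is at most $\min(x,2-x)$. The second equals
\[
x-2\alpha\beta\ge\tfrac12x(2-x)\ge\tfrac12\min(x,2-x).
\]
The sum in the lemma is therefore at most $\frac N2\sum_{i,j}\frac{a_ib_j}{N^2}W(a_i,b_j)$, where
\[
W(a,b)=w(a)+w(b)+4\chi(a,b)\log S.
\]
On the other hand, Equations~\ref{eq:ami} and~\ref{eq:jensen} give
\[
ND\ge\frac N2\sum_{i,j}\frac{a_ib_j}{N^2}\psi(a_i,b_j),\qquad
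\psi(a,b)=\log\frac{ab}{\bar n(a,b)^2}\ge\log_+\frac{ab}{(1+ab/N)^2}.
\]
It suffices to show $\psi\ge(1-3/\sqrt N)W$. If $ab=1$ or both clusters are large, then $W=0$. If $2\le ab\le\sqrt N$, then $W\le\log(ab)$ and
\[
\psi\ge\log(ab)-2/\sqrt N\ge(1-3/\sqrt N)\log(ab).
\]
In all other cases $\sqrt N<ab\le N^{7/4}$, so $\psi\ge L/4-\log4\ge6\log S\ge W$.
\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $0<p<1/2$ and $\gamma=(1+2p)/(1-2p)$,
\[
Q_{\AMI}(N,p)=\mathcal O\bigl(N(\log\log N)^\gamma/(\log N)^\gamma\bigr).
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} with $h_{ij}=h_{\min(a_i,b_j)}$ and return $(\hat F-F_0)/(ND)$. This takes at most $2rN=\mathcal O(Nk^{-\gamma})$ queries. At most $\sqrt N$ cells lie outside $\mathcal C$. Lemmas~\ref{lem:score} and~\ref{lem:budget}, together with $ND\ge N^{3/4}$, give
\[
|\E\{\hat F\}-F|\le\frac{p-L^{-1/2}}{1-3/\sqrt N}\,ND+\mathcal O(\sqrt N\,L/r)\le\bigl(p-\tfrac12L^{-1/2}\bigr)ND.
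\]
By Equation~\ref{eq:var}, the standard deviation of $\hat F$ is at most $N^{5/8}=o(L^{-1/2}ND)$. Chebyshev's inequality shows that $|\hat F-F|\le pND$ with probability $1-o(1)$.
\end{proof}

\section{Hard Instances}

We now construct two random pairs of clusterings with the same cluster sizes. In the first, nearly every point is alone in its cell. In the second, nearly every point lies in a cell of size $m+1$. A small share of larger cells hides the difference from any algorithm with few queries.

\subsection{Synthetic Clusterings}

The parameters are chosen anew in this section. For an integer $m\ge1$, put
\[
k=\lceil4L\rceil,\qquad \varepsilon=\frac1{\lceil\log L\rceil},\qquad d=\frac m\varepsilon,\qquad s=\frac{mk^2}{\varepsilon^2},\qquad K=\Bigl\lfloor\frac N{2s}\Bigr\rfloor,\qquad \beta=\frac1{4kd}.
\]
We assume $s\le\sqrt N/2$, so that $K\ge\lfloor\sqrt N\rfloor\ge s$. Note that $dk^2=\varepsilon s$ and $4\beta\varepsilon s=k$.

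\begin{lemma}\label{lem:moments}
There are nonnegative measures $\mu_0,\mu_1$ on the integers in $[1,2\varepsilon s]$ that agree on all polynomials of degree at most $k$ and satisfy
\[
\mu_0(1)\ge1-2\varepsilon,\qquad\mu_1(m+1)=1,\qquad
\sum_n\mu_\tau(n)e^{\beta n}\le1+5\varepsilon\quad(\tau=0,1).
\]
\end{lemma}

\begin{proof}
Lagrange interpolation at the nodes $1+dj^2$, $0\le j\le k$, gives
\[
P(m+1)=\sum_{j=0}^k\ell_jP(1+dj^2),\qquad
\ell_j=\prod_{0\le i\le k,\ i\ne j}\frac{\varepsilon-i^2}{j^2-i^2},
\]
whenever $\deg P\le k$. Let $\mu_0$ put mass $\ell_j$ on each node with $\ell_j>0$. Let $\mu_1$ put mass $|\ell_j|$ on each node with $\ell_j<0$, and mass $1$ on $m+1$. The two measures agree on these polynomials and are supported in $[1,1+dk^2]\subseteq[1,2\varepsilon s]$.

We have $\ell_0=\prod_{i=1}^k(1-\varepsilon/i^2)\in[1-2\varepsilon,1]$. For $j\ge1$,
\[
|\ell_j|\le\frac\varepsilon{j^2}\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}
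=\frac{2\varepsilon}{j^2}\,\frac{(k!)^2}{(k-j)!\,(k+j)!}
=\frac{2\varepsilon}{j^2}\prod_{i=1}^j\Bigl(1-\frac j{k+i}\Bigr)
\le\frac{2\varepsilon}{j^2}e^{-j^2/(2k)}.
\]
Since $\beta(1+dj^2)\le j^2/(2k)$, the nodes with $j\ge1$ contribute at most $2\varepsilon\sum_jj^{-2}\le4\varepsilon$ to the exponential moment. The remaining atom, at $1$ or at $m+1$, contributes at most $e^{\beta(m+1)}\le e^{\varepsilon/2}\le1+\varepsilon$.
\end{proof}

Define laws for the size of a cell by
\[
\pi_\tau(n)=\frac{(1-11\varepsilon)s}K\cdot\frac{\mu_\tau(n)}n\qquad(n\ge1).
\]
These masses sum to at most $s/K\le1$, and the rest is placed at $0$. Applying Lemma~\ref{lem:moments} to $(P(n)-P(0))/n$ shows that $\pi_0$ and $\pi_1$ agree on every polynomial $P$ of degree at most $k$. The inequality $e^x-1\le xe^x$ gives
\[
\sum_n\pi_\tau(n)e^{\beta n}\le1+\frac{(1-11\varepsilon)(1+5\varepsilon)\beta s}K\le\exp\Bigl(\frac{(1-6\varepsilon)\beta s}K\Bigr).
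\]
Let $V$ be a sum of at most $K$ independent variables, each with law $\pi_0$ or $\pi_1$. Markov's inequality for $e^{\beta V}$ yields
\begin{equation}
\Pr\{V>(1-2\varepsilon)s\}\le e^{-4\beta\varepsilon s}=e^{-k}.
\label{eq:tail}
\end{equation}

Draw a $K\times K$ matrix $X$ with independent entries of law $\pi_\tau$, and form
\begin{equation}
M(X)=\begin{pmatrix}
X&\diag\bigl(s-\sum_jX_{ij}\bigr)_{i\le K}\\[3pt]
\diag\bigl(s-\sum_iX_{ij}\bigr)_{j\le K}&X^{\mathsf T}
\end{pmatrix}.
\label{eq:table}
\end{equation}
Every row and every column of $M(X)$ sums to exactly $s$. If an entry is negative, use $M(0)$ instead. By Equation~\ref{eq:tail}, this happens with probability at most $2Ke^{-k}=o(1)$. Append an identity block for the remaining $N-2Ks<2s$ points. Finally, assign the $N$ points uniformly at random to cells of these sizes.

Let $\mathcal D_\tau$ be the resulting law of $(u,v)$. The lists $A$ and $B$ are deterministic and do not depend on $\tau$. Call a point \textit{regular} if its cell lies in the block $X$ or $X^{\mathsf T}$ and has size $1+\tau m$.

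\begin{lemma}\label{lem:hard}
Under $\mathcal D_\tau$, at least $(1-14\varepsilon)N$ points are regular with probability $1-o(1)$. For any algorithm with $q\le kN/(15s)$ queries, the laws of its output under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance $o(1)$.
\end{lemma}

\begin{proof}
The number of entries of $X$ equal to $1+\tau m$ is binomial, with mean at least $(1-13\varepsilon)Ks/(1+\tau m)\ge K$. Its relative standard deviation is at most $K^{-1/2}=o(\varepsilon)$. Each such entry gives $2(1+\tau m)$ regular points, and $2Ks\ge N-\sqrt N$. Chebyshev's inequality proves the first claim.

For the second, we may assume that the algorithm queries exactly $q$ distinct points. Given the table, the points are assigned uniformly. The answers are therefore a sample without replacement, whatever the strategy and the coins of the algorithm. A sequence of answers that visits each cell $c$ exactly $y_c$ times has probability
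\begin{equation}
\frac1{(N)_q}\prod_c(n_c)_{y_c},\qquad (n)_y=n(n-1)\cdots(n-y+1).
\label{eq:likelihood}
\end{equation}
It suffices to compare the two laws of this sequence.

Change the laws of the entries of $X$ from $\pi_0$ to $\pi_1$ one at a time. Consider the step that changes $X_{ij}$, and condition on all other entries. By Equation~\ref{eq:tail}, except with probability $2Ke^{-k}$, these entries sum to at most $(1-2\varepsilon)s$ in each row and column. In that case $M(X)$ is nonnegative for every possible value of $X_{ij}$.

The entries of $M(X)$ are affine in $X_{ij}$, and only those in rows $i$ and $K+j$ depend on it. If a sequence has at most $k$ answers in these two rows, Equation~\ref{eq:likelihood} is a polynomial of degree at most $k$ in $X_{ij}$. Such a sequence has exactly the same probability under $\pi_0$ and $\pi_1$. The two rows contain $2s$ points, so under every table the other sequences have total probability at most
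\[
\binom{2s}k\Bigl(\frac qN\Bigr)^k\le\Bigl(\frac{2esq}{kN}\Bigr)^k\le e^{-k}.
\]
One step thus changes the law by at most $(2K+1)e^{-k}$ in total variation. All $K^2$ steps together change it by at most $K^2(2K+1)N^{-4}=o(1)$.
\end{proof}

\subsection{Lower Bound to the Number of Queries}

\begin{theorem}\label{thm:lower}
For fixed $0<p<1/2$ and $\gamma=(1+2p)/(1-2p)$,
\[
Q_{\AMI}(N,p)=\Omega\!\left(\frac N{(\log N)^\gamma(\log\log N)^{\gamma+1}}\right).
\]
The bound holds already for one fixed list $A=B$ with $D\ge1$. It consists of clusters of a common size $s=\Theta((\log N\log\log N)^{\gamma+1})$ and fewer than $2s$ singletons.
\end{theorem}

\begin{proof}
Define $c_2$ by $(1-2p)\log c_2=29(\gamma+1)$, and use the construction with
\[
m=\bigl\lceil c_2(k/\varepsilon)^{\gamma-1}\bigr\rceil.
\]
Then $s=\Theta((k/\varepsilon)^{\gamma+1})$ and $\varepsilon\log s\to\gamma+1$. Since $(1-2p)(\gamma-1)=4p$,
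\begin{equation}
\log m-2p\log s=(1-2p)\log m-4p\log(k/\varepsilon)\ge29(\gamma+1)>28\varepsilon\log s.
\label{eq:gap}
\end{equation}
Equation~\ref{eq:jensen} gives $0\le F_0\le s^2$, and $ND=2Ks\log s-F_0$. Hence $1\le D\le\log s$.

No cell has more than $s$ points. By Lemma~\ref{lem:hard}, with probability $1-o(1)$,
\[
F\le14\varepsilon N\log s\quad\text{under }\mathcal D_0,
\qquad
F\ge N\log m-14\varepsilon N\log s\quad\text{under }\mathcal D_1.
\]
By Equation~\ref{eq:gap}, these two thresholds differ by more than $2pN\log s\ge2pND$. The numbers $F_0$ and $D$ are common to both laws, so the corresponding thresholds for the AMI differ by more than $2p$. Comparing an estimate of precision $p$ with their midpoint identifies $\tau$ with probability at least $2/3-o(1)$ under each law. By Lemma~\ref{lem:hard}, this takes more than
\[
\frac{kN}{15s}=\Omega\bigl(Nk^{-\gamma}\varepsilon^{\gamma+1}\bigr)
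\]
queries.
\end{proof}

The lower bound also applies to algorithms that are not given the cluster sizes.

Some condition on $D$ is needed for the upper bound. Let each clustering consist of one random pair and $N-2$ randomly labeled singletons, so that $D=\Theta(1/N)$. The AMI is $1$ if the two pairs coincide and negative if they are disjoint. Given that no query hits a pair, the answers have the same law in both cases. A hit has probability at most $4q/N$, so at least $N/12$ queries are necessary.

\subsection{Comparison with the NMI}

On the instances of Theorem~\ref{thm:lower}, the NMI equals $1-o(1)$ regardless of the labels. Its own worst case occurs at cluster size about $\sqrt N$ and is polynomially cheaper.

\begin{theorem}\label{thm:nmi}
For fixed $0<p<1/2$, we have $Q_{\NMI}(N,p)=N^{1-p+o(1)}$.
\end{theorem}

\begin{proof}
For the upper bound, fix $0<\rho<p$ and run Algorithm~\ref{alg} at rate $r=N^{-\rho}$. For a cell with $\lambda=a_ib_j/N$, use
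\[
h(y)=\log\frac{1+y}r-\kappa\,\mathbf 1\{y=0\},\qquad
\kappa=\frac12\log_+\frac1{r\max(1,\lambda)}\le\frac\rho2\log\frac N\lambda .
\]
Equation~\ref{eq:plugin} gives $\delta(n)\ge-\kappa$, and also $\delta(n)\le\log2$ for $n\ge1/r$. For $n<1/r$, put $x=\log(1/(rn))$. Then $(1-r)^{n-1}\ge1-e^{-x}$, so
\[
\delta(n)\le\log2+x+\kappa e^{-x}-\kappa,\qquad 0\le x\le2\kappa+\log_+(\lambda/n).
\]
This bound is convex in $x$. Evaluating it at the endpoints shows that, in all cases, $|\delta(n)|\le\kappa+\log_+(\lambda/n)+2$. Hence $n|\delta(n)|\le n\kappa+\lambda+2n$.

Summing over all cells, we have
\[
\sum n\log(N/\lambda)=\sum\lambda\log(N/\lambda)=2N\bar H,
\]
and every term is nonnegative. Cells with $\lambda\le\sqrt N$ have $\log(N/\lambda)\ge L/2$, so their total absolute bias is at most $(\rho+12/L)N\bar H$.

Cells with $\lambda>\sqrt N$ have $\kappa=0$, and each has absolute bias at most $1/r$ by Equation~\ref{eq:plugin}. All but at most one of them have $\lambda\le N/2$, and hence $\lambda\log(N/\lambda)\ge\sqrt N\log2$. There are thus at most $1+3\sqrt N\bar H$ such cells. Since $\rho<1/2$ and $N\bar H\ge N^{3/4}$, their total bias is $o(N\bar H)$.

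Equation~\ref{eq:var} with $\Lambda=\mathcal O(L/r)$ bounds the standard deviation by $\mathcal O(LN^{(1+\rho)/2})=o(N\bar H)$. Substituting $\hat F$ in Equation~\ref{eq:mi} therefore gives the NMI to within $\rho+o(1)<p$, with probability $1-o(1)$, from $2N^{1-\rho}$ queries.

For the lower bound, fix $p<\rho<1/2$ and take $\mathcal D_0,\mathcal D_1$ with $m=\lceil N^\rho\rceil$. In both clusterings, merge the labels $1,\dots,2K$ into consecutive groups of $g=\lfloor\sqrt N/s\rfloor$, with the last group possibly smaller. A query to the merged pair can be simulated by one to the original pair. By Lemma~\ref{lem:hard}, distinguishing the merged laws takes $N^{1-\rho-o(1)}$ queries.

All merged clusters have size at most $\sqrt N$, and all but $\mathcal O(\sqrt N)$ points lie in clusters of size at least $\sqrt N/2$. Thus $\bar H=L/2+\mathcal O(1)$, and Equation~\ref{eq:jensen} gives $F_0\le N\log2$. It follows that
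\[
D=L/2+\mathcal O(1),\qquad \NMI=\frac{2F}{NL}+o(1).
\]
Merging cannot decrease $F$. Under $\mathcal D_1$, the NMI is therefore at least $2\rho-o(1)$ with probability $1-o(1)$.

Under $\mathcal D_0$, a merged cell contains at most $g^2$ entries of $X$, each at most twice. The number of them that equal $1$ is binomial with mean at most $g^2s/K\le3$. It exceeds $L$ with probability at most $(3e/L)^L=N^{-\omega(1)}$. With probability $1-o(1)$, every merged cell thus contains $x\le2L$ of the originally regular points, and the numbers $y$ of other points sum to at most $14\varepsilon N$. The inequality $(x+y)\log(x+y)\le2x\log(2x)+2y\log(2y)$ for nonnegative integers gives
\[
F\le2N\log(4L)+28\varepsilon N\log(2N)=o(NL).
\]
Hence the NMI is $o(1)$, and an estimate of precision $p$ distinguishes the two laws. Letting $\rho$ approach $p$ from each side completes the proof.
\end{proof}

\section{Conclusion}

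Sampling makes the chance term of the AMI cheap, but it can do little for the observed mutual information. With known cluster sizes, a denominator of at least $N^{-1/4}$ and a fixed precision $p<1/2$, the best worst-case saving over reading all labels is $(\log N)^{(1+2p)/(1-2p)}$, up to powers of $\log\log N$. For the NMI the saving is $N^{p+o(1)}$. The full pass over the labels in FastAMI is therefore optimal up to a polylogarithmic factor.

The bounds are asymptotic, their constants are large, and the exact power of $\log\log N$ remains open. They concern access through label arrays. With lists of cluster members, the small cells of Theorem~\ref{thm:lower} could be measured directly, so that setting needs a separate analysis.

\end{document}
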